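# Oversampled Adaptive Sensing with Worst-Case Adaptation: Loss of the Gain and the Optimal Oversampling Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oversampled adaptive sensing (OAS) splits a fixed sensing time into $M$ subframes and repeatedly senses the samples with the largest conditional mean squared errors (MSEs). We determine how far oversampling can improve this rule when the observations are orthogonal. Consider Bernoulli–Gaussian signals with sparsity $\delta$, in the large-system limit and then at high signal-to-noise ratio (SNR) $\gamma$. Assume that the fraction of samples sensed at once is below $\delta$. For $1\ll M\ll\gamma^{1/3}$, the rule gains a factor $1/\delta$ over non-adaptive round-robin sensing, which is optimal among all adaptive linear schemes of the same energy. For $M\gg\gamma^{1/3}$, the entire gain is lost. We derive the crossover function and show that the best $M$ is asymptotic to an explicit multiple of $(\gamma/\ln^3\gamma)^{1/5}$. We also give a lower bound for $M\to\infty$ at every SNR, and sparse priors for which the rule is arbitrarily worse than no adaptation. A warm start restores the optimal high-SNR gain for Bernoulli–Gaussian signals whenever $M\to\infty$.

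## I. Introduction

Müller, Bereyhi and Mecklenbräuker introduced OAS to acquire $N$ signal samples with $K$ sensors in a limited time [1], [2]. With orthogonal observations, their method has three steps:

(a) The time is divided into $M$ subframes, which multiplies the noise variance of each observation by $M$.

(b) The conditional MSE of every sample is computed from the observations made so far.

(c) The samples with the largest conditional MSEs are sensed next.

Step (c) is called *worst-case adaptation*. Algorithm 1 of [2] selects $K$ samples at a time, and the scheme in [1, Sec. 3.4] selects one. A larger $M$ gives more frequent feedback at no cost in sensing time, so raising $M$ is the obvious way to improve either scheme. This paper shows where that improvement ends.

### A. Oversampling and the Gain of Adaptation

The simulations in [2] show a gain that increases with $M$ and with the compression rate. Those in [1, Sec. 6] are not monotone in $M$. The authors leave the reason open and suggest that the adaptation rule may be suboptimal. Later work extends OAS to structured sparsity [3] and to predefined codebooks [4], and evaluates it numerically.

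The closest rigorous results are those of Wei and Hero. For a loss counted on the support, they construct policies that improve monotonically with the number of stages [5]. They also prove that the optimal two-stage policy approaches the oracle gain $1/\delta$ at high SNR, and they bound the rate of convergence [6]. Our exponent $1/5$ comes from the same kind of balance between exploration and missed samples. Their policies differ from worst-case adaptation, as does the optimal stopping rule for a single sample studied in [7].

We borrow three tools. They are the change-of-measure technique for adaptive sensing [8], [9], the mixture martingales of Robbins and Siegmund [10], and a monotone threshold similar to the prevailing charge in Weber's analysis of index policies [11].

### B. Contributions

1. *Lower bounds.* For priors with a smooth continuous component, we bound the MSE of worst-case adaptation from below as $M\to\infty$, at every SNR (Proposition 2). An example shows that the rule can lose an unbounded factor against non-adaptive sensing (Proposition 3).
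2. *Exact asymptotics.* For Bernoulli–Gaussian signals, we find the high-SNR MSE for every growth rate of $M$, unless the fraction of samples sensed at once equals $\delta$ (Proposition 4). When this fraction is below $\delta$, the MSE is not monotone in $M$, and the gain disappears at $M\asymp\gamma^{1/3}$.
3. *Room for improvement.* In the latter setting, we determine the optimal $M$ (Proposition 5). The resulting excess over the oracle MSE is at most $O((\ln\gamma)^{3/5})$ times that of any adaptive linear scheme of the same energy (Proposition 1). A warm start attains the optimal leading term without tuning $M$ (Proposition 6).

The loss has a simple cause. A long first observation takes the conditional MSE of a zero sample far below the level at which sensing stops. With short observations, the sample is dropped as soon as it reaches that level. Every zero sample then carries as much conditional MSE as a nonzero one.

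### C. Notation

We write $[N]=\{1,\dots,N\}$ and $a\wedge b=\min\{a,b\}$. The expression $\mathbb E[X;\mathcal A]$ means $\mathbb E[X\mathbf 1_{\mathcal A}]$. Subscripts $0$ and $1$ on $\mathbb P$ and $\mathbb E$ denote conditioning on a sample being zero and nonzero, respectively. The variable $w$ is standard Gaussian, and $W_t$ is a standard Brownian motion.

## II. Bayesian OAS with Worst-Case Adaptation

The samples $x_1,\dots,x_N$ are independent and identically distributed. Unless stated otherwise, they are Bernoulli–Gaussian: $x_n=0$ with probability $1-\delta$, and $x_n\sim\mathcal N(0,1)$ otherwise, where $0<\delta<1$. The prior is known.

Fix the inverse load $\rho=N/K>1$. There are $MK$ observations, each with noise variance $M\sigma^2$. Put

$$
L=\frac M\rho,\qquad h=\frac1{M\sigma^2},\qquad \gamma=Lh=\frac1{\rho\sigma^2}.
$$

Thus $L$ is the mean number of observations per sample, $h$ is the precision of one observation, and $\gamma$ is the SNR per sample. The SNR does not depend on $M$.

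The observations are taken in $R=LN/B$ rounds of size $B\le K$, as follows.

(a) The *index* of a sample is $+\infty$ until it is first sensed. Afterwards it is the conditional variance of the sample.

(b) Each round senses the $B$ samples with the largest indices. Ties are broken by any fixed rule.

(c) Sensing $x_n$ returns $x_n$ plus independent $\mathcal N(0,1/h)$ noise.

(d) The final estimate $\hat x_n$ is the conditional mean.

For $B=K$, this is Algorithm 1 of [2], since the Haar rotation applied there is undone by the receiver. For $B=1$, it is the scheme of [1, Sec. 3.4]. We assume that $B/N\to\beta$, so these two cases have $\beta=1/\rho$ and $\beta=0$.

### A. Performance Measure

Let $D=N^{-1}\sum_n\mathbb E(x_n-\hat x_n)^2$. We write $D_\infty$ for an arbitrary limit point of $D$ as $N\to\infty$ with $L$ and $\gamma$ fixed. "With high probability" (w.h.p.) refers to this limit. Limits in $L$ and $\gamma$ are taken afterwards.

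The non-adaptive benchmark is *round-robin sensing*, which gives precision $\gamma$ to every sample. Its MSE is the scalar minimum MSE, denoted $\operatorname{mmse}(\gamma)$.

### B. Some Definitions

Generate an infinite sequence of observations for each sample in advance. For one sample $x$, embed this sequence in $Y_t=xt+W_t$, so that the mean of the first $c$ observations is $\bar y(c)=Y_{hc}/(hc)$. Let $d_t=\operatorname{Var}(x\mid Y_s,\ s\le t)$ and $d(c)=d_{hc}$.

For the Bernoulli–Gaussian prior, let $p_t$ be the conditional probability of $x\ne0$, and let $U_t=Y_t/\sqrt{1+t}$. Bayes' rule gives

$$
\frac{p_t}{1-p_t}=\frac{\delta}{1-\delta}\,\frac{e^{U_t^2/2}}{\sqrt{1+t}},
\qquad
d_t=\frac{p_t\big(1+(1-p_t)U_t^2\big)}{1+t}.
\tag{1}
$$

We use three further quantities.

- The count $c_n(r)$ is the number of observations of $x_n$ in the first $r$ rounds, and $c_n=c_n(R)$.
- The stopping time $\tau(\lambda)$ is $\min\{c\ge1:d(c)\le\lambda\}$. Its copy for sample $n$ is $\tau_n(\lambda)$.
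- The threshold $\lambda_r$ is the $(B+1)$-th largest index after $r$ rounds.

**Lemma 1:** The thresholds $\lambda_r$ are non-increasing, and the following statements hold.

(a) If $\lambda_r>\lambda$, then $c_n(r)\le\tau_n(\lambda)$ for all $n$.

(b) If $\lambda_r\le\lambda$ and $r+\ell\le R$, then $c_n(r+\ell)\ge\tau_n(\lambda)\wedge(c_n(r)+\ell)$ for all $n$.

(c) Assume $\mathbb Ex^4<\infty$. Let $\nu\ge1$ be a finite stopping time for one sample, with copies $\nu_n$. If w.h.p. $c_n\ge\nu_n$ for all $n$, then $D_\infty\le\mathbb Ed(\nu)$. If w.h.p. $c_n\le\nu_n$ for all $n$, then $D_\infty\ge\mathbb Ed(\nu)$. For $L\ge1$, both comparisons remain valid when the expectations are restricted to an event determined by the first observation of the sample.

*Proof.* The $N-B$ samples not sensed in round $r+1$ keep indices at most $\lambda_r$. Hence $\lambda_{r+1}\le\lambda_r$. In that round, a sample with index below $\lambda_r$ is not sensed, and one with index above $\lambda_r$ is sensed. This proves (a) and (b).

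For (c), enlarge the filtration of sample $n$ by the complete sequences of all other samples. This does not change the posterior of $x_n$, and it makes $c_n$ a stopping time. In particular, $D=N^{-1}\sum_n\mathbb Ed_n(c_n)$.

Conditioning on more data reduces the expected variance. Also, the conditional variance at any stopping time has second moment at most $\mathbb Ex^4$. Therefore

$$
\mathbb Ed_n(c_n)\le\mathbb Ed_n(c_n\wedge\nu_n)
\le\mathbb Ed(\nu)+\sqrt{\mathbb Ex^4\;\mathbb P(c_n<\nu_n)}.
$$

Exchanging $c_n$ and $\nu_n$ gives the other comparison. If $L\ge1$, every sample is sensed at least once, so the argument also applies conditionally on the first observation. ∎

## III. Lower Bounds

### A. A Benchmark for All Adaptive Schemes

The first bound allows arbitrary projections. Its part (a) is the usual oracle bound; compare [6].

**Proposition 1:** Let a Bernoulli–Gaussian vector be observed through matrices $\mathbf A_1,\dots,\mathbf A_R$ in white Gaussian noise of variance $1/h$. Each matrix may depend on the past, and $\sum_r\|\mathbf A_r\|_F^2\le LN$.

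(a) Every estimator has $D\ge\delta^2/(\delta+\gamma)$. If there are $R=LN/B$ matrices, each with $B$ orthonormal rows, then also $D\ge\delta/(1+\gamma N/B)$.

(b) There are $C_\delta,\gamma_\delta>0$, depending only on $\delta$, such that for $\gamma\ge\gamma_\delta$,

$$
D\ge\frac{\delta^2}{\gamma}\big(1+C_\delta\gamma^{-1/5}\big).
$$

*Proof.* Draw $n$ uniformly from $[N]$, and reveal all other samples to the estimator. Let $T=h\sum_r\|\mathbf A_r\mathbf e_n\|^2$, where $\mathbf e_n$ is the $n$-th unit vector. Then $\mathbb ET\le\gamma$.

Since the matrices are functions of the past, the posterior of $x_n$ given $x_n\ne0$ is Gaussian with variance $1/(1+T)$. By Jensen's inequality,

$$
D\ge\delta\,\mathbb E_1\frac1{1+T}\ge\frac{\delta^2}{\delta+\gamma-(1-\delta)\mathbb E_0T}.
\tag{2}
$$

Orthonormal rows give $T\le hR=\gamma N/B$. This proves (a).

Put $s=\gamma^{4/5}$. If $\mathbb E_0T\ge s$, then (b) follows from (2). Otherwise $\mathbb P_0(T\le4s)\ge3/4$. The relative entropy of the data law under $x_n=0$ with respect to that under $x_n=\xi$ is $\xi^2\mathbb E_0T/2$. By Pinsker's inequality, $\mathbb P(T\le4s\mid x_n=\xi)\ge1/2$ for $|\xi|\le1/(2\sqrt s)$. Hence $\mathbb P_1(T\le4s)=\Omega(s^{-1/2})$.

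Let $u=1+T$ and $u_0=1+\gamma/\delta\ge\mathbb E_1u$. Taking expectations in

$$
\frac1u=\frac2{u_0}-\frac u{u_0^2}+\frac{(1-u/u_0)^2}{u}
$$

gives $\mathbb E_1[1/u]\ge1/u_0+\Omega(s^{-3/2})$. The first inequality in (2) now gives (b). ∎

### B. Unlimited Oversampling at Fixed SNR

**Proposition 2:** Let the prior have finite variance and the form $(1-\delta)Q+\delta F$. Here $Q$ is any probability law, and $F$ has a positive $C^2$ density $f$ with $-(\ln f)''\le J$. For every $\gamma>0$ and $\beta<\delta$, worst-case adaptation satisfies

$$
\liminf_{M\to\infty}D_\infty\ge\frac{\delta-\beta}{J+\gamma}.
$$

*Proof.* Let $p_t$ now be the conditional probability that the sample was drawn from $F$. Given this event, the negative log-density of the posterior has second derivative at most $J+t$. By integration by parts, its Fisher information is at most $J+t$. The Cramér–Rao inequality and the law of total variance give

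$$
d_t\ge\frac{p_t}{J+t}.
\tag{3}
$$

In particular, $v:=\operatorname{Var}x\ge\delta/J$.

Let $p^{(n)}$ be the final value of $p_t$ for sample $n$. All but at most $B$ samples end with index at most $\lambda_R$. Summing (3) over them and using $\sum_nhc_n=\gamma N$ gives

$$
\sum_np^{(n)}-B\le\lambda_RN(J+\gamma).
\tag{4}
$$

The average of the $p^{(n)}$ is the conditional mean of the fraction of samples drawn from $F$. It therefore tends to $\delta$ in probability.

The path $d_t$ is almost surely continuous on $[0,\infty)$. For $t>0$, this follows from Bayes' formula. At $t=0$, it follows from backward martingale convergence and Blumenthal's zero–one law, because the law of $Y$ on $[0,1]$ is equivalent to Wiener measure. Also $d_t\to0$ as $t\to\infty$. The path is thus uniformly continuous, and

$$
\omega(h):=\mathbb E\Big[v\wedge\sup_{|s-t|\le h}|d_s-d_t|\Big]\longrightarrow0\qquad(h\to0).
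$$

Just before its last observation, each sample had conditional variance at least $\lambda_R\wedge v$. Consequently,

$$
D\ge\mathbb E[\lambda_R\wedge v]-\omega(h).
\tag{5}
$$

Combine (4) and (5), and let $N\to\infty$ and then $M\to\infty$. ∎

For Bernoulli–Gaussian signals and $B=1$, the bound is $\delta/(1+\gamma)$. This is the MSE of round-robin sensing when the support is revealed *after* sensing.

More generally, Wu and Verdú showed that $\gamma\operatorname{mmse}(\gamma)\to\delta$ for a mixture of a discrete law and an absolutely continuous law of weight $\delta$ [12, Thm. 15]. Thus, for $B=1$ and every prior in Proposition 2 with discrete $Q$, unlimited oversampling gives no gain at high SNR.

### C. Adaptation Can Be Arbitrarily Harmful

**Proposition 3:** Let $x_n=0$ with probability $1-\delta$, and $x_n\sim\mathcal N(\mu,1)$ otherwise. Let $\gamma=\delta/2$ and $\beta<\delta/4$. For all sufficiently large $\mu$,

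$$
\operatorname{mmse}(\gamma)<\delta
\qquad\text{and}\qquad
\liminf_{M\to\infty}D_\infty\ge\frac15 .
$$

The ratio of the two errors is therefore unbounded as $\delta\to0$.

*Proof.* Under round-robin sensing, thresholding at $\mu/2$ identifies the type of a sample with error probability exponentially small in $\mu^2$. Hence $\operatorname{mmse}(\gamma)\to\delta/(1+\gamma)$ as $\mu\to\infty$.

For OAS, we may assume $D\le1$. By Chebyshev's inequality, the test $\hat x_n>\mu/2$ has average error probability at most $32/\mu^2$. So does the optimal test $p^{(n)}\ge1/2$.

Suppose that $\lambda_R\le1/4$. By (3) with $J=1$, a sample with $p^{(n)}\ge1/2$ and index at most $\lambda_R$ has $hc_n\ge1$. The optimal test then declares at most $B+\gamma N<3\delta N/4$ samples nonzero. Outside an event of vanishing probability, this entails at least $\delta N/5$ errors.

Markov's inequality gives $\limsup_N\mathbb P(\lambda_R\le1/4)\le160/(\delta\mu^2)$. For large $\mu$, this is at most $1/5$, and $v\ge1/4$. The claim follows from (5). ∎

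## IV. Asymptotic Characterization

From here on, the prior is Bernoulli–Gaussian.

### A. Threshold Stopping of a Single Sample

**Definition 1 (Crossover function):** Let $g(u)=(1+u^2)e^{u^2/2}$, and for $s>0$ let

$$
Z_s=s^{-3/2}g\!\left(\frac{W_s}{\sqrt s}\right)
=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\xi^2e^{\xi W_s-\xi^2s/2}\,d\xi .
$$

For $0<\kappa<\infty$, let $T_\kappa$ be the first *integer* $c\ge1$ with $Z_c\le\kappa$. Define

$$
\Psi(\kappa)=\frac{\mathbb EZ_{T_\kappa}}{\kappa},\qquad\Psi(0)=1,\qquad\Psi(\infty)=0 .
$$

By the law of the iterated logarithm, $Z_s\to0$ almost surely, so $T_\kappa$ is finite. Each $Z_c$ is positive and has no atoms. Hence $0<\Psi(\kappa)<1$ for $0<\kappa<\infty$.

**Lemma 2:** Let $\lambda\to0$ and $\lambda h\to0$, and write $\tau=\tau(\lambda)$.

(a) $\lambda h\tau\to\mathbf 1\{x\ne0\}$ in probability, and every moment of $\lambda h\tau$ stays bounded. In particular, $\mathbb E\tau\sim\delta/(\lambda h)$.

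(b) If $\frac{1-\delta}{\delta}\lambda h^{3/2}\to\kappa\in[0,\infty]$, then $\mathbb Ed(\tau)/\lambda\to\delta+(1-\delta)\Psi(\kappa)$.

Moreover, $\Psi$ is continuous on $[0,\infty]$, and $\operatorname{mmse}(t)\sim\delta/t$ as $t\to\infty$.

*Proof.* If $x\ne0$, then $U_t^2\sim x^2t$, and (1) gives $(1+t)d_t\to1$ almost surely. Since $d_t$ is positive and continuous, it follows that $\lambda h\tau\to1$ and $d(\tau)/\lambda\to1$. If $x=0$, the law of the iterated logarithm gives $d_t=t^{-3/2+o(1)}$, and hence $\lambda h\tau\to0$.

For $q\ge1$,

$$
\mathbb E\big[((1-p_t)U_t^2)^q\big]\le\mathbb E\big[(1-p_t)|U_t|^{2q}\big]
=(1-\delta)\mathbb E_0|U_t|^{2q}\le\mathbb E|w|^{2q}.
$$

By (1), every moment of $(1+t)d_t$ is therefore bounded uniformly in $t$. This gives $\operatorname{mmse}(t)=\mathbb Ed_t\sim\delta/t$. It also gives

$$
\mathbb P(\tau>c)\le\mathbb P(d(c)>\lambda)=O\big((\lambda hc)^{-q}\big)
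$$

for every $q$, which completes (a).

For (b), since $d(\tau)/\lambda\le1$, it remains to find its limit law given $x=0$. For a time scale $t_0\to\infty$, represent the observations as $Y_{t_0s}=\sqrt{t_0}\,W_s$ with one fixed Brownian motion. By (1), almost surely,

$$
\frac{1-\delta}{\delta}\,t_0^{3/2}d_{t_0s}\longrightarrow Z_s
\quad\text{uniformly on compact subsets of }(0,\infty).
\tag{6}
$$

If $\kappa>0$, then $h\to\infty$, and we take $t_0=h$. For finite $\kappa$, no $Z_c$ equals $\kappa$ almost surely. Thus $\tau=T_\kappa$ eventually, and $d(\tau)/\lambda\to Z_{T_\kappa}/\kappa$. For $\kappa=\infty$, we have $\tau=1$ eventually, and $d(\tau)/\lambda\to0$.

If $\kappa=0$, take $t_0=\lambda^{-2/3}$, so that $h/t_0\to0$. Equation (1) implies $d_t\ge\delta(1+t)^{-3/2}$, so $h\tau/t_0$ stays away from zero. It also stays bounded, by (6) and $Z_s\to0$. Then (6) and the continuity of $Z$ give $d(\tau)/d(\tau-1)\to1$. Since $d(\tau)\le\lambda<d(\tau-1)$, we obtain $d(\tau)/\lambda\to1$.

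This proves (b) along every admissible sequence. Continuity of $\Psi$ follows by a diagonal argument. ∎

### B. Asymptotics of OAS

The relevant parameter is

$$
\kappa=(1-\delta)\sqrt{\frac{\gamma}{L^3}}=\frac{(1-\delta)\rho}{\sigma M^{3/2}} .
\tag{7}
$$

**Proposition 4:** Let $\gamma\to\infty$ and $M\to\infty$, with $\kappa\to\kappa_0\in[0,\infty]$. Then worst-case adaptation satisfies

$$
\gamma D_\infty\longrightarrow
\begin{cases}
\delta^2+\delta(1-\delta)\Psi(\kappa_0),&\beta<\delta,\\[2pt]
\delta\beta,&\beta>\delta.
\end{cases}
$$

*Proof.* For $\beta<\delta$, we compare the algorithm with threshold stopping at levels close to $\delta/\gamma$.

*Upper bound for $\beta<\delta$.* Fix $\varepsilon>0$ and an integer $k\ge2$. For $1\le j\le k$, put

$$
r_j=\Big\lfloor\frac{jR}{k}\Big\rfloor,\qquad
\theta_j=\frac{(1+\varepsilon)\delta k}{j\gamma},\qquad
\ell=\Big\lfloor\frac L{\delta k}\Big\rfloor .
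$$

For large $N$, we have $R\ge L/\delta$, and so $r_{j+1}-r_j\ge\ell$.

By Lemma 2, $\mathbb E\tau(\theta_j)\sim jL/(k(1+\varepsilon))$. The first $r_j$ rounds, however, make at least $jL/k-1$ observations per sample. Lemma 1(a) and the law of large numbers therefore give $\lambda_{r_j}\le\theta_j$ w.h.p. Iterating Lemma 1(b), we obtain w.h.p. $c_n\ge\nu_n$ for all $n$, where

$$
\nu=\min_{0\le j<k}\big\{\tau(\theta_j)+(k-1-j)\ell\big\},\qquad\tau(\theta_0):=0 .
\tag{8}
$$

This is a stopping time.

Divide the $j$-th term in (8) by $L/(\delta k)$. By Lemma 2, the quotient tends in probability to

$$
\frac{j\,\mathbf 1\{x\ne0\}}{1+\varepsilon}+k-1-j,
$$

which is strictly decreasing in $j$. Hence the event $\mathcal A=\{\nu<\tau(\theta_{k-1})\}$ has probability $o(1)$.

This event is determined at time $\nu$, and on it $\nu\ge\ell$. Comparing the conditional mean with the estimate $\bar y(\ell)$ gives

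$$
\mathbb E[d(\nu);\mathcal A]\le\mathbb E\big[(x-\bar y(\ell))^2;\mathcal A\big]
\le\frac{\sqrt{3\,\mathbb P(\mathcal A)}}{h\ell}=o(1/\gamma).
$$

Lemma 1(c) yields $D_\infty\le\mathbb Ed(\tau(\theta_{k-1}))+o(1/\gamma)$. Apply Lemma 2(b), and then let $\varepsilon\to0$ and $k\to\infty$.

*Lower bound for $\beta<\delta$.* Fix $\eta\in(0,1)$ and let $\theta=(1-\eta)\delta/\gamma$. Use (8) with small $\varepsilon$ and $k\ge1/\varepsilon$. By Lemma 2 and the law of large numbers, w.h.p. at least $(\delta-\varepsilon)N$ samples satisfy both

$$
c_n\ge\nu_n\ge(1-3\varepsilon)L/\delta
\qquad\text{and}\qquad
\tau_n(\theta)\ge(1+\eta)L/\delta .
$$

If $\lambda_R\le\theta$, all but at most $B$ of them have $c_n\ge\tau_n(\theta)$. Since $\sum_nc_n=LN$, this would imply

$$
\delta\ge(\delta-\varepsilon)(1-3\varepsilon)+(\delta-\varepsilon-B/N)\eta .
$$

For small enough $\varepsilon$ and large $N$, this is false. By Lemma 1(a), we conclude that w.h.p.

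$$
c_n\le\tau_n\big((1-\eta)\delta/\gamma\big)\quad\text{for all }n.
\tag{9}
$$

Apply Lemmas 1(c) and 2(b), and let $\eta\to0$.

*The case $\beta>\delta$.* The lower bound is Proposition 1(a). For the upper bound, fix $\varepsilon\in(0,1/2)$ and put

$$
\lambda=\varepsilon/\gamma,\qquad r=\lceil\varepsilon L/\beta\rceil,\qquad\ell=\lfloor(1-2\varepsilon)L/\beta\rfloor .
$$

Lemma 2(a) gives $\mathbb E[\tau(\lambda)\wedge r]\le\delta r+o(L)<\beta r$. Since $c_n(r)\le r$ and $\sum_nc_n(r)=Br$, Lemma 1(a) forces $\lambda_r\le\lambda$ w.h.p. Parts (b) and (c) of that lemma then give

$$
D_\infty\le\mathbb Ed(\tau(\lambda)\wedge\ell)\le\lambda+\operatorname{mmse}(h\ell)
=\frac1\gamma\Big(\varepsilon+\frac{\delta\beta}{1-2\varepsilon}+o(1)\Big).
$$

Let $\varepsilon\to0$. ∎

### C. Gain over Non-adaptive Sensing

For Algorithm 1 of [2], we have $\beta=1/\rho$. The limits of $D_\infty/\sigma^2$ as $\sigma\to0$ are as follows.

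| Regime | Round robin | OAS | Bound of Proposition 1(a) |
|---|---|---|---|
| $\rho<1/\delta$, $M\to\infty$ | $\delta\rho$ | $\delta$ | $\delta$ |
| $\rho>1/\delta$, $1\ll M\ll\sigma^{-2/3}$ | $\delta\rho$ | $\delta^2\rho$ | $\delta^2\rho$ |
| $\rho>1/\delta$, $M\gg\sigma^{-2/3}$ | $\delta\rho$ | $\delta\rho$ | $\delta^2\rho$ |

In the first two regimes, no scheme with orthonormal rows improves the leading term. In the third, OAS misses the bound by the factor $1/\delta$, which is 10 dB for $\delta=0.1$.

Under heavy oversampling, the limiting gain is thus discontinuous in the compression rate. It equals $\rho$ for $\rho<1/\delta$ and drops to one for $\rho>1/\delta$. For the scheme of [1], the last two rows apply at every $\rho$.

## V. Improving the Algorithm

### A. The Optimal Oversampling Factor

Choosing $M$ requires the next term of the expansion.

**Proposition 5:** Let $\beta<\delta$. If $L\to\infty$ and $\kappa\to\infty$, then

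$$
\frac{\gamma D_\infty}{\delta^2}
=1+(1+o(1))(1-\delta)\left[\frac1L+\frac{4}{3\sqrt\pi\,\delta}\,\frac{(\ln\kappa)^{3/2}}{\kappa}\right].
\tag{10}
$$

As $\gamma\to\infty$, any $M$ that minimizes $D_\infty$ over all oversampling factors satisfies

$$
M\sim\rho L_*,\qquad
L_*=\left(\frac{125\pi\,\delta^2(1-\delta)^2\,\gamma}{4\ln^3\gamma}\right)^{1/5}.
$$

The minimum MSE is

$$
\frac{\delta^2}{\gamma}\left(1+\frac{5(1-\delta)+o(1)}{3L_*}\right).
$$

The first correction in (10) is the cost of looking once at each zero sample. The second is the cost of nonzero samples that are dropped after one look.

*Proof.* Put

$$
\vartheta=\frac1L+\frac{(\ln\kappa)^{3/2}}\kappa,\qquad
a=\frac{\ln h}{\sqrt h},\qquad
\Delta=\frac{4\delta}{3\sqrt\pi}\Big(\frac{\ln\kappa}{h}\Big)^{3/2}.
$$

Then (10) is equivalent to

$$
D_\infty=\frac{\delta^2}\gamma\Big(1+\frac{1-\delta}L\Big)+\Delta+o(\vartheta/\gamma).
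$$

Eventually $h\ge\gamma^{2/3}$. Also $\kappa L=(1-\delta)\sqrt h$, so $\vartheta\ge h^{-1/4}$ and $a^{3/4}=o(\vartheta)$.

*Step 1: The first observation.* Fix $b>0$ and let $\tau=\tau(b\delta/\gamma)$. By (1),

$$
d(c)\le\frac\delta{1-\delta}(hc)^{-3/2}g(U_{hc}).
\tag{11}
$$

On $\{\tau=1\}$, we have $p_h\le(1+h)d(1)=O(1/L)$. There, (11) with $c=1$ is an equality up to a uniform factor $1+o(1)$. Hence

$$
\{g(U_h)\le b\kappa\}\subseteq\{\tau=1\}\subseteq\{g(U_h)\le2b\kappa\}.
$$

Both outer events have the form $\{|U_h|\le u\}$ with $u\sim\sqrt{2\ln\kappa}$. On both, (1) gives $p_h=O(\kappa/\sqrt h)=o(1)$.

Given $x\ne0$, we have $U_h\sim\mathcal N(0,h)$, whose density on $[-u,u]$ is $(1+o(1))/\sqrt{2\pi h}$. Therefore $\mathbb P_1(\tau=1)=o(\vartheta)$, and

$$
\mathbb E[d(1);\tau=1]
=\frac\delta{1+h}\,\mathbb E_1\big[1+(1-p_h)U_h^2;\ \tau=1\big]
\sim\frac{\delta}{h}\cdot\frac{2u^3}{3\sqrt{2\pi h}}\sim\Delta .
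\tag{12}
$$

Gaussian tail estimates give, as $z\to\infty$,

$$
\mathbb P(g(w)>z)=O\Big(\frac{\sqrt{\ln z}}{z}\Big),\qquad
\mathbb E[w^2;g(w)>z]=O\Big(\frac{(\ln z)^{3/2}}{z}\Big).
\tag{13}
$$

Given $x=0$, the event $\tau>c$ implies $g(\sqrt{hc}\,\bar y(c))>b\kappa c^{3/2}$, by (11). Summing the first estimate in (13) over $c\ge1$ gives

$$
\mathbb P_0(\tau>1)\le\mathbb E_0\tau-1=O\big(\sqrt{\ln\kappa}/\kappa\big)=o(\vartheta).
\tag{14}
$$

*Step 2: The lower bound.* Take $b=1/2$. By (9), w.h.p. $1\le c_n\le\tau_n$ for all $n$. Samples with $\tau_n=1$ therefore contribute $(1+o(1))\Delta$ to $D_\infty$.

For the others, draw $n$ uniformly and let $\mathcal G=\{\tau_n>1,\ x_n\ne0\}$. Then $\mathbb P(\mathcal G)=\delta-o(\vartheta)$. Each zero sample is sensed at least once, so $\mathbb E[c_n;\mathcal G]\le L-(1-\delta)$. By $d_t\ge p_t/(1+t)$ and the Cauchy–Schwarz inequality, these samples contribute at least

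$$
\mathbb E\Big[\frac1{1+hc_n};\mathcal G\Big]
\ge\frac{\mathbb P(\mathcal G)^2}{\delta+h(L-1+\delta)}
\ge\frac{\delta^2}\gamma\Big(1+\frac{1-\delta}L-o(\vartheta)\Big).
$$

*Step 3: The upper bound for clear samples.* Call a sample *clear* if $|\bar y(1)|>a$. Call it *regular* if it is clear and $|\bar y(c)|>a/2$ for all $c\ge1$.

A clear sample that is not regular has $|\bar y(c)-x|>a/4$ for some $c$. This has probability at most $2\sum_{c\ge1}e^{-c\ln^2h/32}$, which is smaller than every power of $1/\gamma$. By Cauchy–Schwarz, these samples contribute $o(\vartheta/\gamma)$. We also have

$$
\mathbb P_1(\text{not regular})=O(a),\qquad\mathbb P(\text{regular})=\delta+O(a).
$$

A regular sample has $U_{hc}^2\ge c\ln^2h/8$. For large $\gamma$ and all $c\ge1$, equation (1) then gives

$$
\big|(1+hc)d(c)-1\big|\le(1-p_{hc})(1+U_{hc}^2)\le\frac1{\gamma c}.
\tag{15}
$$

Among regular samples, a smaller count thus means a strictly larger index. By induction over the rounds, their counts never differ by more than one.

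The remaining samples use few observations. With $b=1/2$, Lemma 2(a) gives $\mathbb E\tau^4=O(L^4)$. By (14) and Hölder's inequality,

$$
\mathbb E[\tau;\text{not regular}]\le(1-\delta)\mathbb E_0\tau+O(La^{3/4})=1-\delta+o(L\vartheta).
$$

By (9) and the law of large numbers, the mean count of the regular samples is w.h.p. at least

$$
\frac L\delta\Big(1-\frac{1-\delta}L-o(\vartheta)\Big).
$$

These counts take at most two adjacent values. The mean of their reciprocals therefore exceeds the reciprocal of their mean by a factor $1+O(L^{-2})$ at most. By (15), regular samples contribute at most

$$
\frac{\delta^2}\gamma\Big(1+\frac{1-\delta}L+o(\vartheta)\Big).
$$

*Step 4: The upper bound for the other samples.* Let $\mathcal U=\{|\bar y(1)|\le a\}$. Use (8) with $k=2$ and $\varepsilon=1/2$. This gives $c_n\ge\tau_n\wedge\ell$ w.h.p., with $b=3$ and $\ell=\lfloor L/(2\delta)\rfloor$. By Lemma 1(c), the contribution of $\mathcal U$ is at most

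$$
\mathbb E[d(1);\tau=1]+\frac{3\delta}\gamma\,\mathbb P(\tau>1,\mathcal U)
+\mathbb E\big[(x-\bar y(\ell))^2;\ \tau>\ell,\ \mathcal U\big].
$$

The first term is $(1+o(1))\Delta$, by (12). The second is $o(\vartheta/\gamma)$, by (14) and $\mathbb P_1(\mathcal U)=O(a)$.

In the third term, $h\ell\asymp\gamma$. Its part with $x\ne0$ is $O(a^{3/4}/\gamma)$, by Hölder's inequality. Its part with $x=0$ is $O((\ln z)^{3/2}/(\gamma z))$ with $z=3\kappa\ell^{3/2}$, by (13). Since $\ell\to\infty$, both parts are $o(\vartheta/\gamma)$. This proves (10).

*Step 5: Optimization.* By (10), the choice $L\sim L_*$ attains the stated value.

Consider any sequence of choices that does at least as well. If $L<1$, a fixed positive fraction of the samples is never sensed. If $L\ge1$, then $\mathbb E_0T\ge h$ in (2), so bounded $L$ keeps $\gamma D_\infty$ away from $\delta^2$. Hence $L\to\infty$. Proposition 4 then forces $\kappa\to\infty$, because $\Psi>0$ on $[0,\infty)$.

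Both corrections in (10) must be $O(1/L_*)$. This gives $\ln L\sim\frac15\ln\gamma$ and $\ln\kappa\sim\frac15\ln\gamma$. With $s=L/L_*$, equation (10) becomes

$$
\frac{\gamma D_\infty}{\delta^2}-1=(1+o(1))\frac{1-\delta}{L_*}\Big(\frac1s+\frac23s^{3/2}\Big).
$$

The last factor has its unique minimum $5/3$ at $s=1$, and it diverges at $0$ and $\infty$. Hence $s\to1$. ∎

With the best $M$, the relative excess of OAS over $\delta^2/\gamma$ has order $\gamma^{-1/5}(\ln\gamma)^{3/5}$. By Proposition 1(b), no choice of projections or adaptation rule with the same energy reduces it below order $\gamma^{-1/5}$.

### B. OAS with a Warm Start

The loss at large $M$ is avoided by one change to the algorithm. Keep the index of a sample at $+\infty$ until it has been sensed

$$
c_0=\lceil L\gamma^{-1/5}\rceil
$$

times.

**Proposition 6:** Let $\beta\ne\delta$. If $\gamma\to\infty$ and $M\to\infty$ at arbitrary relative speeds, the modified algorithm satisfies

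$$
\gamma D_\infty\to\delta\max\{\delta,\beta\}.
$$

It thus attains the bound of Proposition 1(a) to leading order.

*Proof.* Redefine $\tau(\lambda)=\min\{c\ge c_0:d(c)\le\lambda\}$. Lemma 1 holds with the same proof.

All thresholds in the proof of Proposition 4 have order $1/\gamma$, so $\lambda hc_0\to0$. Therefore Lemma 2(a) is unchanged, and so is the limit $d(\tau)/\lambda\to1$ for $x\ne0$.

For $x=0$, we have $hc_0\ge\gamma^{4/5}$, and hence $d(c_0)\le\gamma^{-6/5+o(1)}=o(\lambda)$ almost surely. Lemma 2(b) thus holds with $\Psi$ replaced by zero. The upper-bound arguments of Proposition 4 now give $\limsup\gamma D_\infty\le\delta\max\{\delta,\beta\}$, and Proposition 1(a) gives the matching lower bound. ∎

## VI. Conclusion

For Bernoulli–Gaussian signals at high SNR, oversampling improves worst-case adaptation only up to a point, provided that the fraction of samples sensed at once is below the sparsity. The best oversampling factor grows as $(\gamma/\ln^3\gamma)^{1/5}$, and factors well beyond $\gamma^{1/3}$ lose the entire gain. Tuning $M$ or adding a warm start recovers the factor $1/\delta$, and no adaptive linear scheme of the same energy gains more.

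The critical case $\beta=\delta$ remains open. The non-orthogonal schemes of [2] are also outside our exact analysis. Of our results, only Proposition 1 applies to arbitrary projections.
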